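# Smooth Relaxation and the Lavrentiev Phenomenon for Nonconvex Gradient Constraints in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper determines the relaxation of the basic scalar variational problem in two independent variables when the admissible functions are of class $C^1$ and their gradients are confined to an arbitrary open set $U$. The integrand is continuous and bounded below. The convergence is Morrey's Lipschitz convergence, with the gradients kept in a compact subset of $U$. The relaxed integrand is the greatest *locally* convex minorant on $U$, which can be strictly larger than the convexification. The key fact is that Jensen's inequality holds for compactly supported $C^1$ functions on the plane as soon as the integrand is locally convex near the range of the gradient. For integrands depending only on the gradient, and affine data on a disc, this gives the exact Lavrentiev gap between Lipschitz and $C^1$ functions. The inequality and the relaxation formula fail in every dimension $n\ge4$. The case $n=3$ is left open.

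**Keywords** Relaxation, nonconvex gradient constraint, locally convex envelope, Lavrentiev phenomenon

**MR(2020) Subject Classification** 49J45, 26B25, 52A41

## 1 Introduction

Suppose that a functional $I$ is given on a set $X$ with a notion of convergent sequence, and that $X_0\subset X$ is a class of regular elements. The lowest cost at which a point $u$ can be reached from $X_0$ is
$$\bar I(u)=\inf\{\liminf_k I(u_k):\ u_k\in X_0,\ u_k\to u\}.$$
We call $\bar I$ the relaxation of $I$ from $X_0$. It depends both on the convergence and on the class $X_0$. When passing to a smaller class raises the infimum of $I$, one speaks of the Lavrentiev phenomenon.

For scalar integrals $J_f(u)=\int_\Omega f(x,u,\nabla u)\,dx$ with finite continuous integrand, relaxation classically amounts to replacing $f$ by its convexification $f^{**}$ in the gradient variable [1, 2]. Hüsseinov [3] established this for Morrey's Lipschitz convergence [4] under superlinear growth, with smooth approximating functions. He proposed regular minimizing sequences, for instance those of class $C^1$, as a substitute for regular solutions. He also remarked that his theorem should extend routinely to integrands taking the value $+\infty$ [3, Remark 3.9]. Our starting point is the question of what happens when one asks for smooth sequences and infinite values together.

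Infinite values express a constraint $\nabla u\in U$. The gradient of a Lipschitz function can jump across a hole in $U$, but the gradient of a $C^1$ function has to go around it. Smooth one-directional oscillations are therefore available only along segments contained in $U$. Iterating them leads to the greatest minorant $f^{lc}$ of $f$ that is convex along such segments. The problem is whether some other smooth construction does better. This is a scalar counterpart of Morrey's problem on rank-one convexity and quasiconvexity (see [4, 5]). The usual proof of Jensen's inequality does not apply, because a locally convex function on a nonconvex set need not lie above its tangent planes.

In this paper we show that in two variables nothing does better. Let $U\subset\mathbb R^2$ be open and let $f$ be continuous and bounded below. Then the relaxation of $J_f$ from the class $C^1$ is $J_{f^{lc}}$, for Lipschitz convergence with gradients in a compact subset of $U$ (Theorem 3.3). The bounded domain and the boundary data are arbitrary, and no growth condition is imposed. In particular, lower semicontinuity along such sequences is equivalent to local convexity. In dimensions $n\ge4$ both statements are false, even for smooth integrands with positive definite Hessian (Theorem 4.5 and Corollary 4.6). We have not been able to decide the case $n=3$.

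Lavrentiev's original example [6] compares absolutely continuous functions with smooth ones. Later work has mostly compared Sobolev functions with Lipschitz ones; see [7, 8] for scalar multiple integrals. For finite continuous integrands and regular data, the step from Lipschitz to $C^1$ functions is only a mollification. Under a nonconvex constraint this step has a cost, even for affine data and connected $U$. For an integrand $f(\nabla u)$ on the unit disc, with boundary values $\xi\cdot x$ and $\xi\in U$, the cost is exactly $\pi(f^{lc}(\xi)-f^{**}(\xi))$ (Theorem 4.3).

The next section contains Jensen's inequality for locally convex functions and a local version of it. The third section is devoted to the relaxation theorem. In the last section we compute the Lavrentiev gap and construct the counterexample in higher dimensions.

## 2 Local Convexity

We write $B_r(x)$ for an open ball, $B_r=B_r(0)$, and $K_\eta=\{\xi:\operatorname{dist}(\xi,K)\le\eta\}$.

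A real function on an open set $V\subset\mathbb R^n$ is *locally convex* if it is convex on every segment contained in $V$. Equivalently, it is convex near every point. Local concavity is defined in the same way. Every $g:V\to\mathbb R$ that is bounded below has a greatest locally convex minorant, which we denote by $g^{lc}$. Envelopes of this kind were studied by Stolyarov and Zatitskiy [9] as Bellman functions for BMO-type classes on an interval. There the constraint is imposed on averages over subintervals.

**Theorem 2.1** *Let $\psi\in C^1_c(\mathbb R^2)$ and $\xi\in\mathbb R^2$, and let $h$ be locally convex on an open set containing $\xi+\nabla\psi(\mathbb R^2)$. Then*
$$\int_{\mathbb R^2}\big[h(\xi+\nabla\psi)-h(\xi)\big]\,dx\ge0 .$$

The proof is given at the end of the section. We first record a consequence.

**Corollary 2.2** *Let $V\subset\mathbb R^2$ be open and let $g:V\to\mathbb R$ be continuous and bounded below. Then for $\xi\in V$*
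$$g^{lc}(\xi)=\inf\Big\{\frac1\pi\int_{B_1}g(\xi+\nabla\psi)\,dx:\ \psi\in C_c^\infty(B_1),\ \xi+\nabla\psi(B_1)\subset V\Big\}. \tag{2.1}$$

*Proof* Denote the right-hand side by $T(\xi)$. Clearly $T\le g$, and Theorem 2.1 with $h=g^{lc}$ gives $T\ge g^{lc}$. It remains to show that $T$ is locally convex, which is the usual lamination argument.

Let $[\xi_0,\xi_1]\subset V$ and $\xi=(1-\lambda)\xi_0+\lambda\xi_1$, where $\xi_0\ne\xi_1$ and $0<\lambda<1$. Let $p$ be a mollified periodic sawtooth function with slopes $-\lambda$ and $1-\lambda$. Take $\theta\in C_c^\infty(B_1)$ with $0\le\theta\le1$ and put
$$\psi(x)=k^{-1}\theta(x)\,p\big(k(\xi_1-\xi_0)\cdot x\big).$$
Then $\xi+\nabla\psi$ stays within $O(1/k)$ of the segment, so for large $k$ it stays in a fixed compact subset of $V$.

Given $\gamma>0$, choose $p,\theta,k$ so that $\xi+\nabla\psi$ equals $\xi_0$ and $\xi_1$ on open sets $G_0$ and $G_1$ whose measures are within $\gamma$ of $(1-\lambda)\pi$ and $\lambda\pi$. Fill $G_i$, up to measure $\gamma$, with finitely many disjoint discs. In each of them add a rescaled copy of a test function that is optimal for $T(\xi_i)$ up to $\gamma$. This gives $T(\xi)\le(1-\lambda)T(\xi_0)+\lambda T(\xi_1)+O(\gamma)$. $\square$

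To prove Theorem 2.1 we shall lower a function continuously to an affine one, moving only concave parts of its graph and keeping the gradient constraint. We need two elementary facts.

First,
$$\begin{gathered}\text{a continuous function that is touched from above, locally at each point,}\\ \text{by an affine function is locally concave.}\end{gathered} \tag{2.2}$$
Indeed, suppose it goes below a chord. Subtract the chord and take the first minimum point on the segment. The touching affine function there must be constant along the segment. Hence so is the function itself near that point, which is impossible.

Second, call $w:\mathbb R^2\to\mathbb R$ *$M$-semiconcave* if $w-M|x|^2$ is concave. Let $D^+w(x)$ be the set of vectors $c$ such that $w(y)\le w(x)+c\cdot(y-x)+o(|y-x|)$. If $w$ is $M$-semiconcave, this set is nonempty, compact and convex, and the remainder can be replaced by $M|y-x|^2$ for all $y$. Consequently, for fixed $M$, the relation $c\in D^+w(x)$ is closed under convergence of $c$ and $x$ and uniform convergence of $w$.

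Fix a compact set $A\subset\mathbb R^2$ containing $0$. Call an affine function $\ell$ *forbidden* if $\nabla\ell\notin A$; such a function is not constant. Let $\mathcal S^+$ be the class of bounded Lipschitz functions $w$ on $\mathbb R^2$ such that $\{w>\ell\}$ is connected for every forbidden $\ell$. Define $\mathcal S^-$ in the same way, using $\{w<\ell\}$. These are variants of Banchoff's two-piece property [10]. Constants belong to both classes. For a bounded Lipschitz function $g$ put
$$Sg=\sup\{v:\ v\in\mathcal S^+,\ v\le g\}.$$
The following lemma follows the pattern of Perron's method (cf. [11]).

**Lemma 2.3** *Let $w=Sg$.*

a) *We have $w\in\mathcal S^+$ and $\inf g\le w\le g$. If $g_1\le g_2+t$ for a constant $t$, then $Sg_1\le Sg_2+t$.*

b) *The function $w$ is locally concave on $\{w<g\}$.*

c) *If $g\in\mathcal S^-$, then $w\in\mathcal S^-$.*

d) *If $g$ is $M$-semiconcave, $M\ge0$, then so is $w$.*

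*Proof* a) The operator $S$ is monotone. It fixes constants and commutes with translations and with addition of constants. This gives the inequalities, and shows that $w$ inherits the Lipschitz constant of $g$.

For forbidden $\ell$, the set $\{w>\ell\}$ is the union of the connected sets $\{v>\ell\}$ with $v\in\mathcal S^+$, $v\le g$. Each of these contains a half-plane $\{\ell<\mathrm{const}\}$, so any two of them meet. Hence the union is connected.

b) Suppose not. In suitable Cartesian coordinates there are a segment $[-a,a]\times\{0\}\subset\{w<g\}$ and an affine function $m$ such that $w-m$ vanishes at the ends of the segment and is negative somewhere on it. Put $P_0=m+\delta(x_1^2-a^2)$. For small $\delta>0$ the minimum of $w-P_0$ on the segment is a negative number $-3\kappa$.

Choose $b>0$ so small that $Q=[-a,a]\times[-b,b]$ lies in $\{w<g\}$ and $w-P_0>-\kappa$ on the sides $x_1=\pm a$. For large $N$ the function $P_1=P_0-Nx_2^2$ satisfies $w-P_1>-\kappa$ on all of $\partial Q$. Put
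$$P=P_1+\min_Q(w-P_1)+t,\qquad 0<t<\min\{\kappa,\ \min_Q(g-w)\}.$$
Then $P\le g$ on $Q$, $P<w$ on $\partial Q$, and $P>w$ somewhere in $Q$. Let $\tilde w=\max(w,P)$ on $Q$ and $\tilde w=w$ elsewhere.

Let $\ell$ be forbidden, and let $x\in Q$ satisfy $P(x)>\ell(x)$. The function $P-\ell$ is convex in $x_1$, so it is nondecreasing along one of the two horizontal rays from $x$. Following that ray we reach a point of $\partial Q$ at which $w>P>\ell$. Thus $x$ is joined, within $\{\tilde w>\ell\}$, to the connected set $\{w>\ell\}$. Hence $\tilde w\in\mathcal S^+$, which contradicts the maximality of $w$.

c) Let $\ell$ be forbidden. Suppose that $\{w<\ell\}$ has a component $G$ other than the one containing the connected set $\{g<\ell\}$. On $G$ we have $w<\ell\le g$, so $\ell$ is bounded on $G$. On $\partial G$ we have $w=\ell$. Let $\tilde w=\ell$ on $G$ and $\tilde w=w$ elsewhere. This function is bounded and Lipschitz, and $w\le\tilde w\le g$.

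Let $\ell'$ be forbidden, and let $x\in G$ satisfy $\ell(x)>\ell'(x)$. The function $\ell-\ell'$ is nondecreasing along one of the two rays from $x$ parallel to $\nabla\ell$. That ray leaves $G$, and at its first point on $\partial G$ we have $w=\ell>\ell'$. As in b), we get $\tilde w\in\mathcal S^+$, a contradiction.

d) Apply (2.2) to $w-M|x|^2$. At points where $w=g$, use the concavity of $g-M|x|^2$. At the other points, use b). $\square$

The next lemma is the only place in the proof of Theorem 2.1 where the dimension matters. It is in the spirit of the classical arguments on saddle surfaces due to Radó and von Neumann (see [12]).

**Lemma 2.4** *If $w\in\mathcal S^+\cap\mathcal S^-$, then $D^+w(x)\subset A$ for every $x\in\mathbb R^2$.*

*Proof* Suppose that $c\in D^+w(x)\setminus A$. We may assume $x=0$ and $w(0)=0$. Choose $r>0$ with $\overline{B_r(c)}\cap A=\emptyset$. Then $r<|c|$, since $0\in A$. Write $e_\theta=(\cos\theta,\sin\theta)$, and choose $\rho>0$ such that $w(\rho e_\theta)\le\rho\,c\cdot e_\theta+r\rho/3$ for all $\theta$. Put
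$$z_\theta(y)=w(y)-(c+re_\theta)\cdot y+r\rho/3,\qquad P_\theta=\{z_\theta>0\},\qquad N_\theta=\{z_\theta<0\}.$$
The sets $P_\theta$ and $N_\theta$ are open, connected, unbounded and disjoint. Moreover $0\in P_\theta$ and $\rho e_\theta\in N_\theta$. Since $w$ is bounded and $(c+re_\theta)\cdot c\ge|c|(|c|-r)>0$, there is $R$ such that $-Rc\in P_\theta$ and $Rc\in N_\theta$ for all $\theta$.

Take a path $\alpha$ in $P_\theta$ from $-Rc$ to $0$ and a path $\beta$ in $N_\theta$ from $Rc$ to $\rho e_\theta$, both parametrized by $[0,1]$. Let $\Theta(\theta)$ be the increment of the argument of the nonzero vector $\beta-\alpha$.

This number does not depend on the paths. Indeed, a loop in $P_\theta$ has winding number zero about each point of $N_\theta$, because $N_\theta$ lies in the unbounded component of the complement of the loop. The same holds with the roles reversed. Every loop in $P_\theta\times N_\theta$ is homotopic to a product of loops in the two factors. So the map $(y,y')\mapsto y'-y$ sends it to a loop with winding number zero about the origin.

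It follows that $\Theta$ is well defined and $2\pi$-periodic. Now let $\theta'$ be close to $\theta$. The same paths serve for $\theta'$, once $\beta$ is prolonged by the short arc from $\rho e_\theta$ to $\rho e_{\theta'}$ while $\alpha$ rests at $0$. Hence $\Theta(\theta')-\Theta(\theta)=\theta'-\theta$. This gives $\Theta(2\pi)-\Theta(0)=2\pi$, a contradiction. $\square$

**Lemma 2.5** *Let $\eta>0$, $0<\delta<1$ and $0<\varepsilon\le\delta\eta/8$. Let $u\in C^2(\overline{B_1})$ satisfy $|u|\le\varepsilon$ and $\overline{B_\eta(\nabla u(x))}\subset A$ for all $x$. Then there are Lipschitz functions $w_s$ on $\mathbb R^2$, $-\varepsilon\le s\le\varepsilon$, with the following properties.*

(i) *$w_{-\varepsilon}\equiv-\varepsilon$, $w_\varepsilon=u$ on $B_{1-\delta}$, and $0\le w_s-w_{s'}\le s-s'$ for $s'\le s$.*

(ii) *$w_s$ is locally concave on $\{w_s<w_\varepsilon\}$.*

(iii) *There is $\sigma>0$ such that, for each $(s_0,x_0)\in[-\varepsilon,\varepsilon]\times\overline{B_1}$, all existing gradients $\nabla w_s(x)$ with $|s-s_0|\le\sigma$ and $|x-x_0|\le\sigma$ lie in one compact convex subset of $A_\eta$.*

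*Proof* Take a smooth $q\ge0$ with $q=0$ on $B_{1-\delta}$, $q=3\varepsilon$ outside $B_{1-\delta/2}$, and $|\nabla q|\le\eta$. In $B_1$ put
$$g_s=\min(u+q,\ s),\qquad v=\max(u-q,\ -\varepsilon).$$
Outside $B_{1-\delta/2}$ these functions equal $s$ and $-\varepsilon$, and we extend them by these constants. The functions $g_s$ are $M$-semiconcave with a common $M\ge0$.

We claim that $g_s\in\mathcal S^-$. For forbidden $\ell$, the set $\{g_s<\ell\}$ contains the half-plane $\{\ell>s\}$. On any component $G$ disjoint from this half-plane we have $g_s<\ell\le s$. Hence $G\subset B_{1-\delta/2}$ and $g_s=u+q$ on $G$. The function $g_s-\ell$ vanishes on $\partial G$, so it has a minimum point in $G$. There $\nabla\ell=\nabla u+\nabla q\in A$, which is impossible. This proves the claim, and in the same way $v\in\mathcal S^+$.

Put $w_s=Sg_s$. We have $g_{-\varepsilon}\equiv-\varepsilon$. Since $v\le g_\varepsilon$, we also have $v\le w_\varepsilon\le g_\varepsilon$, and $v=g_\varepsilon=u$ on $B_{1-\delta}$. So (i) follows from Lemma 2.3 a).

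At a point where $w_s<w_\varepsilon$, either $w_s<g_s$, or $w_s=s=\max w_s$. So (ii) follows from Lemma 2.3 b) and (2.2).

By Lemmas 2.3 and 2.4, the functions $w_s$ are $M$-semiconcave and $D^+w_s(x)\subset A$. The map $(s,x)\mapsto D^+w_s(x)$ has closed graph and takes its values in a compact set, so it is upper semicontinuous. Thus each $(s_1,x_1)$ has a neighbourhood on which all its values lie in the compact convex set $D^+w_{s_1}(x_1)+\overline{B_\eta}\subset A_\eta$. Lebesgue's covering lemma gives (iii). $\square$

We can now prove a local version of Theorem 2.1, in which boundary conditions are replaced by uniform closeness to an affine function. Its second part replaces the usual cut-off argument, which would violate a nonconvex constraint.

**Theorem 2.6** *Let $K\subset\mathbb R^2$ be compact, $\eta>0$, $0<\delta<1/5$ and $0<\varepsilon\le\delta\eta/8$. Let $D=\overline{B_r(x_0)}$, let $u\in C^1(D)$, and let $\ell$ be affine. Assume that*
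$$\nabla u(D)\subset K,\qquad\nabla\ell\in K,\qquad|u-\ell|\le\varepsilon r\ \text{ on }D.$$

a) *Let $h$ be locally convex on an open set containing $K_{3\eta}$, with $|h|\le\Lambda$ and $|\nabla h|\le\Lambda$ a.e. on that set. Then*
$$\frac1{|D|}\int_Dh(\nabla u)\,dx\ge h(\nabla\ell)-\Lambda(4\varepsilon+16\delta).$$

b) *There is $\tilde u\in C^1(D)$ such that $\tilde u=u$ near $\partial D$, $|\tilde u-\ell|\le\varepsilon r$, $\nabla\tilde u(D)\subset K_{4\eta}$, and $\nabla\tilde u=\nabla\ell$ on $B_{(1-4\delta)r}(x_0)$.*

*Proof* After scaling, subtracting $\ell$, and translating $K$ and $h$, we may assume that $D=\overline{B_1}$, $\ell=0$ and $0\in K$.

By dilation and mollification, $u$ is the limit in $C^1(D)$ of smooth functions $u^*$ with $|u^*|\le\varepsilon$ and $\nabla u^*\in K_\eta$. Apply Lemma 2.5 to such a function $u^*$ with $A=K_{2\eta}$, so that $A_\eta=K_{3\eta}$.

Let $\chi$ be a smooth, radially nonincreasing function that equals $1$ on $B_{1-4\delta}$, vanishes outside $B_{1-3\delta}$, and satisfies $|\nabla\chi|\le2/\delta$. Note that $\int|\nabla\chi|\,dx\le2\pi$.

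a) Mollifications of $h$ are locally convex near $K_{3\eta}$ and satisfy the same bounds there. So we may assume that $h$ is smooth. Let $s'<s\le s'+\sigma$, and put $\zeta=w_s-w_{s'}\ge0$ and $Y=\nabla h(\nabla w_{s'})$. By (iii), for a.e. $x\in B_1$ the segment joining $\nabla w_{s'}(x)$ to $\nabla w_s(x)$ lies in $K_{3\eta}$. Therefore
$$h(\nabla w_s)-h(\nabla w_{s'})\ge Y\cdot\nabla\zeta\quad\text{a.e. in }B_1. \tag{2.3}$$

For $t>0$ the function $\psi=\chi\,(\zeta-t)^+$ is nonnegative and Lipschitz, with compact support in $B_1\cap\{w_{s'}<w_\varepsilon\}$. Let $w^k$ be mollifications of $w_{s'}$ with radii tending to zero. By (ii) and (iii), for large $k$ we have $D^2w^k\le0$ and $\nabla w^k\in K_{3\eta}$ near the support of $\psi$. There
$$\operatorname{div}\big(\nabla h(\nabla w^k)\big)=\operatorname{tr}\big(D^2h(\nabla w^k)\,D^2w^k\big)\le0,$$
and so $\int\nabla h(\nabla w^k)\cdot\nabla\psi\,dx\ge0$.

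Let $k\to\infty$ and then $t\to0$, recalling that $\nabla\zeta=0$ a.e. on $\{\zeta=0\}$. We obtain $\int Y\cdot\nabla(\chi\zeta)\,dx\ge0$. Together with (2.3) and (i), this gives
$$\int\chi\,\big[h(\nabla w_s)-h(\nabla w_{s'})\big]\,dx\ge-\int\zeta\,Y\cdot\nabla\chi\,dx\ge-2\pi\Lambda(s-s').$$
Summing over a partition of $[-\varepsilon,\varepsilon]$ of mesh at most $\sigma$, we find
$$\int\chi\,\big[h(\nabla u^*)-h(0)\big]\,dx\ge-4\pi\Lambda\varepsilon .$$
Let $u^*\to u$. Since $|B_1\setminus B_{1-4\delta}|\le8\pi\delta$, assertion a) follows.

b) Put $w_s=w_\varepsilon$ for $s>\varepsilon$ and $w_s=w_{-\varepsilon}$ for $s<-\varepsilon$. Let $W(x,s)$ be the mollification of $w_s(x)$ in both variables, by a product kernel of radius less than $\min(\sigma,\delta,\varepsilon)$. By (i) and (iii), for $x\in B_1$,
$$|W|\le\varepsilon,\qquad0\le\partial_sW\le1,\qquad\nabla_xW\in K_{3\eta}.$$
Put $v(x)=W\big(x,\,2\varepsilon(1-2\chi(x))\big)$. Since $4\varepsilon|\nabla\chi|\le\eta$, we have $\nabla v\in K_{4\eta}$ in $B_1$. Moreover $v=-\varepsilon$ on $B_{1-4\delta}$.

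On the ring $1-3\delta\le|x|\le1-2\delta$ the function $v$ is a mollification of $u^*$. It is as close to $u$ in $C^1$ on this ring as we wish, provided that $u^*$ is taken close to $u$ and then the radius is taken small. Fix a cut-off function $\theta\in C_c^\infty(B_{1-2\delta})$ with values in $[0,1]$ that equals $1$ on $B_{1-3\delta}$. Then $\tilde u=\theta v+(1-\theta)u$ has the required properties. $\square$

*Proof of Theorem 2.1* Let $Q$ be an open square containing the support of $\psi$, and let $\psi^\#$ be the periodic extension of $\psi|_Q$. The functions $u_k(x)=\xi\cdot x+k^{-1}\psi^\#(kx)$ have gradients in the compact set $K=\xi+\nabla\psi(\mathbb R^2)$, which contains $\xi$. They converge uniformly to $\xi\cdot x$. The mean of $h(\nabla u_k)$ over $B_1$ tends to the mean of $h(\xi+\nabla\psi)$ over $Q$. Since $h$ is locally Lipschitz, Theorem 2.6 a) applies with a small fixed $\eta$. Let $k\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$. $\square$

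## 3 Relaxation

Let $\Omega\subset\mathbb R^2$ be a bounded open set, $\Gamma$ any subset of $\partial\Omega$, and $\varphi:\Gamma\to\mathbb R$ any function. Let $U\subset\mathbb R^2$ be open, and let $f:\overline\Omega\times\mathbb R\times U\to\mathbb R$ be continuous and bounded below.

Denote by $E$ the set of Lipschitz functions $u$ on $\overline\Omega$ such that $u\in C^1(\Omega)$, $u|_\Gamma=\varphi$, and $\nabla u(\Omega)$ is contained in a compact subset of $U$. We study the problem
$$J_f(u)=\int_\Omega f(x,u,\nabla u)\,dx\to\inf,\qquad u\in E. \tag{P}$$

**Definition 3.1** *A sequence $u_k\in E$ converges Lipschitz in $U$ to $u$ if it converges to $u$ uniformly on $\overline\Omega$, the Lipschitz constants of the $u_k$ are bounded, and all the sets $\nabla u_k(\Omega)$ lie in one compact subset of $U$. The set of all such limits is denoted by $\overline E$.*

**Remark 3.2** For $U=\mathbb R^2$ this is Morrey's convergence. In general $\overline E$ contains $E$, but it need not contain every Lipschitz function that satisfies the constraints almost everywhere. For example, if $U=\mathbb R^2\setminus\{0\}$ and $0\in\Omega$, then $|x|\notin\overline E$, because every function uniformly close to it has a local minimum.

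Let $f^{lc}(x,t,\cdot)$ be the greatest locally convex minorant of $f(x,t,\cdot)$ on $U$. To problem (P) we associate the problem
$$J_{f^{lc}}(u)=\int_\Omega f^{lc}(x,u,\nabla u)\,dx\to\inf,\qquad u\in\overline E. \tag{PR}$$

**Theorem 3.3** *Under the above assumptions, the relaxation of $J_f$ from $E$ with respect to Lipschitz convergence in $U$ equals $J_{f^{lc}}$ on $\overline E$. That is:*

a) *If $u_k\in E$ converges Lipschitz in $U$ to $u$, then $\liminf_kJ_f(u_k)\ge J_{f^{lc}}(u)$.*

b) *For every $u\in\overline E$ and $\gamma>0$ there is a sequence $v_k\in E$ that converges Lipschitz in $U$ to $u$ and satisfies $J_f(v_k)\le J_{f^{lc}}(u)+\gamma$ for all $k$.*

The following lemma shows, in particular, that the functional in (PR) is well defined.

**Lemma 3.4** *The function $f^{lc}$ is upper semicontinuous. If functions $u_k\in C^1(\Omega)$ with gradients in a compact set $K$ converge uniformly to $u$, then $\nabla u(x)\in K$ wherever $u$ is differentiable.*

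*Proof* A test function that is admissible in (2.1) for $\xi$ remains admissible for nearby vectors, and the corresponding integral is continuous in $(x,t,\xi)$. This proves the first assertion.

Let $\ell$ be the tangent affine function of $u$ at $x$, and let $\gamma>0$. For small $r$ and then large $k$ we have $|u_k-\ell|<\gamma r/2$ on $\overline{B_r(x)}$. The function $u_k(y)-\ell(y)-\gamma|y-x|^2/r$ therefore attains its maximum over this disc at an interior point. There $|\nabla u_k-\nabla u(x)|\le2\gamma$. Since $\gamma$ is arbitrary, $\nabla u(x)\in K$. $\square$

*Proof of Theorem 3.3* In both parts we start from a sequence $u_k\in E$ that converges Lipschitz in $U$ to $u$, with gradients in a compact set $K\subset U$. Fix $\eta>0$ with $K_{5\eta}\subset U$, and put $R=1+\sup_k\|u_k\|_\infty$. Since $\inf f\le f^{lc}\le f$, there is a constant $C$ that bounds both $|f|$ and $|f^{lc}|$ on $\overline\Omega\times[-R,R]\times K_{5\eta}$.

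By Lemma 3.4, the function $F(x)=f^{lc}(x,u(x),\nabla u(x))$ is bounded and measurable. Call $x\in\Omega$ *regular* if $u$ is differentiable at $x$ and $x$ is a Lebesgue point of $F$. Almost every point is regular.

Fix $\gamma\in(0,1/5)$, and put $\delta=\gamma$ and $\varepsilon=\gamma\min(\eta,1)/8$. Below, the constants in $O(\gamma)$ depend only on $C$, $\eta$ and $|\Omega|$.

Let $\Omega'\subset\Omega$ be measurable and let $\nu>0$. By Vitali's covering theorem there are finitely many disjoint closed discs $D_i\subset\Omega$, with regular centres $x_i\in\Omega'$ and radii $r_i<\nu$, such that
$$\Big|\Omega'\setminus\bigcup_iD_i\Big|<\gamma,\qquad|u-\ell_i|\le\frac{\varepsilon r_i}2\ \text{ on }D_i,\qquad\int_{D_i}|F-F(x_i)|\,dx\le\gamma|D_i|. \tag{3.1}$$
Here $\ell_i$ is the tangent affine function of $u$ at $x_i$. For large $k$, Theorem 2.6 applies to $u_k$ and $\ell_i$ on every $D_i$.

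a) Take $\Omega'=\Omega$ and put $h_i=f^{lc}(x_i,u(x_i),\cdot)$. This function is locally convex and is bounded by $C$ on $K_{5\eta}$. Hence $|\nabla h_i|\le2C/\eta$ a.e. on $K_{4\eta}$.

The function $f$ is uniformly continuous on compact sets. So for small $\nu$ and large $k$,
$$f(x,u_k(x),\nabla u_k(x))\ge h_i(\nabla u_k(x))-\gamma\qquad\text{for }x\in D_i.$$
Theorem 2.6 a) and (3.1) now give
$$J_f(u_k)\ge\sum_i|D_i|F(x_i)-O(\gamma)\ge\int_\Omega F\,dx-O(\gamma).$$
Let $k\to\infty$ and then $\gamma\to0$.

b) Let $(\psi_j)$ be a sequence that is dense in $C_c^\infty(B_1)$ for the $C^1$ norm. Let $K^m\subset U$ be increasing compact sets whose interiors cover $U$. Denote by $\Omega_m$ the set of regular points $x$ for which some $j\le m$ satisfies
$$\nabla u(x)+\nabla\psi_j(B_1)\subset K^m,\qquad\frac1\pi\int_{B_1}f\big(x,u(x),\nabla u(x)+\nabla\psi_j(y)\big)\,dy<F(x)+\gamma. \tag{3.2}$$
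These sets are measurable and increasing, and by Corollary 2.2 they exhaust the regular points. Fix $m$ with $|\Omega\setminus\Omega_m|<\gamma$, and take $\Omega'=\Omega_m$ in (3.1).

For large $k$, replace $u_k$ on each $D_i$ by the function given by Theorem 2.6 b). The new function has gradient $\nabla u(x_i)$ on the disc $D_i'=B_{\rho_i}(x_i)$, where $\rho_i=(1-4\delta)r_i$. On $D_i'$ add $\rho_i\psi_j((x-x_i)/\rho_i)$, with $j$ chosen as in (3.2) for the point $x_i$. Call the result $v$.

The function $v$ coincides with $u_k$ near $\partial\Omega$. Its gradient lies in the compact set $K_{4\eta}\cup K^m\subset U$, which does not depend on $\nu$ or $k$. Hence $v\in E$, and its Lipschitz constant is bounded independently of $\nu$ and $k$. Moreover
$$\|v-u\|_\infty\le\|u_k-u\|_\infty+\big(2\varepsilon+\max_{j\le m}\|\psi_j\|_\infty\big)\nu .$$

For small $\nu$ and large $k$, (3.2) and the uniform continuity of $f$ on $\overline\Omega\times[-R,R]\times K^m$ give
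$$\int_{D_i'}f(x,v,\nabla v)\,dx\le|D_i'|\,(F(x_i)+2\gamma).$$
The rest of $\Omega$ has measure $O(\gamma)$. There $\nabla v\in K_{4\eta}$, so the integrand is at most $C$. By (3.1), $J_f(v)\le\int_\Omega F\,dx+O(\gamma)$.

Let $\nu\to0$, taking $k$ sufficiently large for each $\nu$. We obtain a sequence that converges Lipschitz in $U$ to $u$ and satisfies this bound. Since $\gamma$ can be taken arbitrarily small, b) follows. $\square$

**Corollary 3.5** *Problems (P) and (PR) have the same infimum.*

*Proof* One inequality is Theorem 3.3 b). The other follows from $E\subset\overline E$ and $f^{lc}\le f$. $\square$

**Corollary 3.6** *Let $\Gamma=\emptyset$. The inequality $J_f(u)\le\liminf_kJ_f(u_k)$ holds for all sequences $u_k\in E$ converging Lipschitz in $U$ to $u$ if and only if $f(x,t,\cdot)$ is locally convex for all $(x,t)$.*

*Proof* Sufficiency is Theorem 3.3 a). For necessity, note that the set $\{f^{lc}<f\}$ is relatively open by Lemma 3.4. If it is nonempty, there is an affine function $u\in E$ with $J_{f^{lc}}(u)<J_f(u)$. Then Theorem 3.3 b) contradicts the inequality. $\square$

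**Remark 3.7** One cannot in general take $\gamma=0$ in Theorem 3.3 b). For $U=\mathbb R^2$ and $f(\xi)=(1+|\xi|^2)^{-1}$ we have $f^{lc}=0$, and this value is not reached with bounded gradients.

If $U$ is convex, then $f^{lc}$ is the ordinary convex envelope, and Theorem 3.3 agrees with the classical formula of [1–3]; see also [8]. For the relaxation of constrained integrals we refer to Carbone and De Arcangelis [13] and, for vectorial integrands with convex effective domain, to Anza Hafsa and Mandallena [14]. The closest analogue of Theorem 2.1 known to us is the localization theorem of Faraco and Székelyhidi [15] for quasiconvex hulls of $2\times2$ matrices. It also rests on planar topology, but its statement and method are different.

## 4 The Lavrentiev Phenomenon and the Role of the Dimension

In this section the integrand depends only on the gradient. Both of our examples are built from one function. Write $\xi=(\xi',\xi_n)\in\mathbb R^{n-1}\times\mathbb R$, and let $Z=\{|\xi'|\le1,\ \xi_n=0\}$. On $\mathbb R^n\setminus Z$ put
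$$h_0(\xi)=\begin{cases}(|\xi'|-1)^+,&\xi_n\ge0,\\ |\xi'|-1,&\xi_n<0.\end{cases}$$
The open sets $\{\xi_n>0\}$, $\{\xi_n<0\}$ and $\{|\xi'|>1\}$ cover $\mathbb R^n\setminus Z$. On each of them $h_0$ is the restriction of a convex function. Hence $h_0$ is locally convex. Note that $h_0(e_n)=0$.

We begin with two lemmas. The first adapts Theorem 2.1 to Dirichlet data. The second provides the building block of the counterexample.

**Lemma 4.1** *Let $n=2$ and $u\in C^1(\overline{B_1})$, with $u(x)=\xi\cdot x$ on $\partial B_1$. Put $K=\nabla u(\overline{B_1})$. Then $\xi\in K$, and $\int_{B_1}h(\nabla u)\,dx\ge\pi h(\xi)$ for every $h$ that is locally convex near $K$.*

*Proof* Put $\psi=u-\xi\cdot x$ and let $|y|=1$. Then $\nabla\psi(y)=ty$ for some real $t$. Suppose that $0<s<t$. The minimum of $\psi(x)-s\,y\cdot x$ over the circle is attained at $y$, where the outward derivative is $t-s>0$. So the minimum over the disc is attained inside, and $\xi+sy\in K$. If $t<0$, apply the same argument to $-\psi$. Since $K$ is closed, in all cases $[\xi,\nabla u(y)]\subset K$.

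Extend $\psi$ by zero, and let $\psi^k$ be its mollifications. By the inclusion just proved and the uniform continuity of $\nabla u$, the distance from $\xi+\nabla\psi^k$ to $K$ tends to zero uniformly. Apply Theorem 2.1 to $\psi^k$ and let $k\to\infty$. $\square$

**Lemma 4.2** *There are $L>0$ and a smooth function $q(\lambda,\sigma,z)$ on $[0,1]\times\mathbb R^2$ such that*

(i) *$q=z$ if $\lambda=0$, or $|\sigma|\ge2$, or $|z|\ge L$;*

(ii) *$q_\sigma>0$ wherever $q_z=0$;*

(iii) *$q_\sigma<0$ and $q_z<0$ at the point $(1,0,0)$.*

*Proof* Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Let $N>2\max|\chi'|$ and $L>\max\{2,\,2N\max|\chi'|\}$. Put
$$a=-2z\chi(\sigma)\chi(z)+N\sigma\chi(\sigma/2)\chi(z/L),\qquad Q(\lambda,\sigma,z)=z+\lambda a(\sigma,z).$$
On the square $|\sigma|,|z|\le1$ we have $a_\sigma\ge N-2\max|\chi'|>0$. Outside the square we have $|a_z|<1$. Hence $Q$ satisfies (i) and (ii). At $(1,0,0)$ we have $Q_\sigma=N$ and $Q_z=-1$.

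Now put $k=2N\sigma\chi(\sigma)\chi(z/L)$, so that $|k_z|<1$, and let
$$q(\lambda,\sigma,z)=Q\big(\lambda,\sigma,z+\lambda k(\sigma,z)\big).$$
Then $q_z=(1+\lambda k_z)Q_z$ and $q_\sigma=Q_\sigma+\lambda k_\sigma Q_z$. Properties (i) and (ii) persist. At $(1,0,0)$ we get $q_z=-1$ and $q_\sigma=-N$. $\square$

**Theorem 4.3** *Let $U\subset\mathbb R^2$ be open, let $f:U\to\mathbb R$ be continuous and bounded below, and let $\xi\in U$. Let $f^{**}$ be the convexification of the extension of $f$ by $+\infty$. Among functions equal to $\xi\cdot x$ on $\partial B_1$,*
$$\inf\Big\{\int_{B_1}f(\nabla u)\,dx:\ u\text{ Lipschitz},\ \nabla u\in U\text{ a.e.}\Big\}=\pi f^{**}(\xi),$$
$$\inf\Big\{\int_{B_1}f(\nabla u)\,dx:\ u\in C^1(\overline{B_1}),\ \nabla u(\overline{B_1})\subset U\Big\}=\pi f^{lc}(\xi).$$
*Thus the Lavrentiev phenomenon between these two classes is absent if and only if $f^{lc}(\xi)=f^{**}(\xi)$.*

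*Proof* The second formula follows from Corollary 2.2 and from Lemma 4.1 with $h=f^{lc}$.

The first formula is classical, and we recall the argument. The lower bound is the ordinary Jensen inequality. Since $\xi$ is interior to $U$, the number $f^{**}(\xi)$ is the infimum of $\sum\lambda_if(\xi_i)$ over convex combinations $\xi=\sum\lambda_i\xi_i$ of three points of $U$. As $U$ is open and $f$ is continuous, we may take the points affinely independent and the weights positive.

We use the pyramid construction of Cellina [16] and Friesecke [17]. The function $\psi(x)=(1+\min_i(\xi_i-\xi)\cdot x)^+$ is supported on a triangle. On this triangle $\xi+\nabla\psi$ takes the values $\xi_i$, and it takes them in the proportions $\lambda_i$ because $\nabla\psi$ has mean zero. Cover almost all of $B_1$ by disjoint homothetic copies of the triangle, each carrying a rescaled copy of $\psi$. This gives an admissible function with integral $\pi\sum\lambda_if(\xi_i)$. $\square$

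**Example 4.4** Let $n=2$ and $U=\{\operatorname{dist}(\cdot,Z)>1/2\}$. Put
$$f(\xi)=1+h_0(\xi)+\frac1{20}\Big(|\xi|^2+\frac1{\operatorname{dist}(\xi,\partial U)}\Big)\quad\text{on }U,$$
and $f=+\infty$ elsewhere. Then $f:\mathbb R^2\to[0,+\infty]$ is continuous and superlinear, and $U$ is connected. Take the boundary values $x_2$ on $\partial B_1$.

If $u\in C^1(\overline{B_1})$ has finite energy, its gradient lies in $\overline U$, which does not meet $Z$. Lemma 4.1 with $h=1+h_0$ gives $J_f(u)\ge\pi$. By Theorem 4.3, the infimum over Lipschitz functions is at most
$$\tfrac\pi2\big(f(-e_2)+f(3e_2)\big)=0.81\,\pi.$$
So this autonomous scalar problem has no minimizing sequence in $C^1(\overline{B_1})$.

In higher dimensions the same function $h_0$ violates Jensen's inequality. The construction uses rays that diverge from a circle and then converge on its axis. The volume element along such rays vanishes at both ends, and we place the costly parts of the construction there.

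**Theorem 4.5** *Let $n\ge4$. There is $u\in C^\infty(\mathbb R^n)$, equal to $x_n$ outside a compact set, such that $\nabla u$ takes no value in $Z$ and*
$$\int_{\mathbb R^n}h_0(\nabla u)\,dx<0 .$$

*Proof* Put $d=n-1\ge3$, and write points of $\mathbb R^n$ as $(x,z)\in\mathbb R^d\times\mathbb R$.

*Step 1: coordinates.* Let $\mathcal C$ be the unit circle in the $(x_1,x_2)$-plane of $\mathbb R^d$, and let $T=\{0<\operatorname{dist}(x,\mathcal C)<1\}$. Parametrize $T$ by
$$x=\big((1-s\omega_1)\cos\vartheta,\ (1-s\omega_1)\sin\vartheta,\ s\omega'\big),\qquad0<s<1,\quad\omega=(\omega_1,\omega')\in S^{d-2}.$$
Then $s=\operatorname{dist}(x,\mathcal C)$, the derivative $\partial_s$ is taken along the unit vector $\nabla s$, and
$$dx=s^{d-2}(1-s\omega_1)\,ds\,d\omega\,d\vartheta .$$

*Step 2: a negative first-order term.* Let $q$ be as in Lemma 4.2. Put $e(\lambda,\sigma)=q_\sigma(\lambda,\sigma,0)$ if $q_z(\lambda,\sigma,0)<0$, and $e(\lambda,\sigma)=q_\sigma(\lambda,\sigma,0)^+$ otherwise. Then $|e|\le C_0$ for some $C_0$, and $e(0,\cdot)=0$. By (iii) there are $c>0$ and $\sigma_0\in(0,1)$ such that $e(1,\sigma)\le-c$ for $|\sigma|\le\sigma_0$.

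For $0<\tau<1/4$, let $\sigma:[0,1]\to[-3,3]$ be an increasing diffeomorphism that maps $[\tau,1-\tau]$ affinely onto $[-\sigma_0,\sigma_0]$. Since $d\ge3$, the weight $s^{d-2}(1-s)$ is at most $\tau$ on both remaining intervals. Therefore
$$\int_0^1e(1,\sigma(s))\,\sigma'(s)\,s^{d-2}(1-s)\,ds\le6C_0\tau-2c\sigma_0\int_{1/4}^{3/4}s^{d-2}(1-s)\,ds .$$
Fix $\tau$ so small that the right-hand side is negative.

The integral remains negative when $1-s$ is replaced by $1-s\omega_1$, for all $\omega$ in a small cap around $(1,0,\dots,0)$. Let $\lambda:S^{d-2}\to[0,1]$ be a smooth function that equals the indicator of this cap outside a set of sufficiently small measure. Then
$$I:=\int_Te(\lambda(\omega),\sigma(s))\,\sigma'(s)\,dx<0. \tag{4.1}$$
Put $p(x,z)=q(\lambda(\omega),\sigma(s),z)$ for $x\in T$, and $p(x,z)=z$ otherwise. By (i), $p$ is smooth and equals $z$ outside $T_0\times[-L,L]$ for some compact set $T_0\subset T$.

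*Step 3: a slice of negative energy.* Let $b(x)=\min(\operatorname{dist}(x,\mathcal C)-2,\,0)$. This function is $1$-Lipschitz, has compact support, satisfies $|b|\le2$, and equals $s-2$ on $T$. For $\varepsilon>0$ choose $\beta\in C_c^\infty(\mathbb R)$ with $0\le\beta\le1$, $\beta=1$ on $[-L-1,L+1]$, and $|\beta'|\le\varepsilon/4$. Put
$$u_1(x,z)=\beta(z)b(x)+\varepsilon p(x,z).$$
Outside $T_0\times[-L,L]$ we have $\partial_zu_1\ge\varepsilon/2$ and $|\nabla_xu_1|\le1$ a.e., so $h_0(\nabla u_1)=0$ there.

On $T\times(-L-1,L+1)$ the function $u_1$ is smooth, and
$$\partial_zu_1=\varepsilon q_z,\qquad|\nabla_xu_1|\ge\partial_su_1=1+\varepsilon\sigma'q_\sigma .$$
By (ii), its gradient avoids $Z$ on this set. Furthermore $|\nabla_xu_1|=1+\varepsilon\sigma'q_\sigma+O(\varepsilon^2)$ uniformly there. Hence
$$H(z)=\int_{\mathbb R^d}h_0(\nabla u_1(x,z))\,dx$$
is continuous, vanishes for $|z|\ge L$, and satisfies $H(0)=\varepsilon I+O(\varepsilon^2)$. By (4.1) we can fix $\varepsilon$ so that $H(0)<0$.

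*Step 4: stretching the slice.* The function $h_0$ depends on $\xi_n$ only through its sign. So for an increasing diffeomorphism $g$ of $\mathbb R$, the energy of $u_1(x,g(z))$ is
$$\int_{-L}^LH(t)\,(g^{-1})'(t)\,dt .$$
Choose $g^{-1}$ on $[-L,L]$ with derivative so concentrated near $0$ that this integral is negative. Extend it so that $g^{-1}(t)=\varepsilon t$ for large $|t|$. Then $\varepsilon g(z)-z$ has compact support.

Take $\theta\in C_c^\infty(\mathbb R^d)$ with $0\le\theta\le1$, $\theta=1$ near the support of $b$, and $|\nabla\theta|\cdot\max_z|\varepsilon g(z)-z|\le1$. Put
$$u_2(x,z)=\theta(x)\,u_1(x,g(z))+(1-\theta(x))\,z .$$
For $x$ outside the support of $b$ we have $u_2=z+\theta(x)(\varepsilon g(z)-z)$. There $\partial_zu_2>0$ and $|\nabla_xu_2|\le1$, so this region contributes no energy. Thus $u_2$ is Lipschitz, equals $z$ outside a compact set, and satisfies $\int h_0(\nabla u_2)<0$.

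*Step 5: smoothing.* Near each point, either $u_2$ is smooth with gradient outside $Z$, or $\partial_zu_2$ has a positive lower bound a.e. By compactness, mollifications of $u_2$ with small radius have gradients outside $Z$ everywhere. With a symmetric kernel they equal $z$ outside a compact set. Their energies converge to that of $u_2$ by dominated convergence. Any sufficiently fine mollification is the required function $u$. $\square$

**Corollary 4.6** *Let $n\ge4$. There are a bounded connected open set $U\subset\mathbb R^n$ containing $e_n$ and a function $f\in C^\infty(\overline U)$ with positive definite Hessian that have the following property. On every nonempty bounded open set $\Omega\subset\mathbb R^n$ there are smooth functions $u_k$, equal to $x_n$ near $\partial\Omega$ and converging Lipschitz in $U$ to $x_n$, such that*
$$\limsup_kJ_f(u_k)<J_f(x_n).$$
*In particular, the analogues of Theorem 2.1, Theorem 3.3 a) and Corollary 3.6 are false for $n\ge4$.*

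*Proof* Let $u$ be given by Theorem 4.5. The set $K=\nabla u(\mathbb R^n)$ is compact and connected, contains $e_n$, and does not meet $Z$. Choose $\eta>0$ with $K_{2\eta}\cap Z=\emptyset$, and let $U=\{\operatorname{dist}(\cdot,K)<\eta\}$.

Let $f$ be the sum of a fine mollification of $h_0$ and a small positive multiple of $|\xi|^2$. Then $D^2f>0$ on $\overline U$, and $\int[f(\nabla u)-f(e_n)]\,dx<0$. Let $Q$ be an open cube containing the support of $u-x_n$. To obtain $u_k$, take a grid of mesh $1/k$ and add to $x_n$ a rescaled copy of $(u-x_n)|_Q$ in each grid cube contained in $\Omega$. Then
$$J_f(u_k)-J_f(x_n)\longrightarrow\frac{|\Omega|}{|Q|}\int_Q\big[f(\nabla u)-f(e_n)\big]\,dx<0. \qquad\square$$

**Remark 4.7** For $n=1$, Theorem 2.1 is immediate, since the range of a continuous derivative is an interval. For $n=3$ neither of our arguments applies. The proof of Lemma 2.4 is planar, and the weight in Step 2 vanishes at only one end. Whether Theorem 2.1 holds in three variables remains open.
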